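# Local asymptotic normality of exceedance processes under Gaussian long-range dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ have a Gaussian copula with correlation matrix $\Sigma$, and suppose that only the times and values of the exceedances over a high threshold are recorded. We prove local asymptotic normality for small perturbations of the marginal tails, with $\Sigma$ held fixed, and compute the information. For a stationary sequence it suffices that the spectral density $f$ is bounded away from zero, that $f\log f$ is integrable, and that the exceedance probability $p$ tends to zero faster than every power of $1/\log n$. No mixing condition is imposed. The exceedance times are worth as much as the whole Gaussian vector observed in white noise of variance $1/(2p\log(1/p))$. The values, when compared with a shifted normal tail, are worth as much as under independence.

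Suppose in addition that $\Sigma$ is that of fractional Gaussian noise with correlations of order $j^{-\alpha}$, $0<\alpha<1$, and that $k=np\to\infty$. For a normal mean, the exceedance times alone are then asymptotically as informative as the complete sample if and only if $k\log n/n^\alpha\to\infty$. For an exact Pareto tail with unknown scale we obtain the efficiency bound for the extreme value index $\gamma$. If $k\ge n^{\alpha+\epsilon}$, it is asymptotically $4\gamma^2\log^2(n/k)/k$. If also $k\le n^{\min(1,2\alpha)-\epsilon}$, an explicit estimator that does not use $\Sigma$ attains this bound, while the Hill estimator is slower by a power of $n$.

*AMS subject classifications.* Primary 62F12, 62G32; secondary 62M10, 60G70.

*Key words and phrases.* Exceedance process, Gaussian copula, long memory, local asymptotic normality, central sequence, Brascamp–Lieb inequality, extreme value index.

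## 0. Introduction

Let $X_1,\dots,X_n$ be real random variables with continuous distribution functions $F_1,\dots,F_n$ such that

$$
\bigl(\Phi^{-1}(F_1(X_1)),\dots,\Phi^{-1}(F_n(X_n))\bigr)\sim N(0,\Sigma). \tag{M}
$$

Here $\Sigma=\Sigma_n$ is a correlation matrix, and $\Phi$ is the standard normal distribution function, with density $\varphi$ and tail $\bar\Phi=1-\Phi$. We observe only the exceedances over a high threshold $t_n$, that is, the point process

$$
N_n=\sum_{i=1}^n I_i\,\varepsilon_{(i,X_i)},\qquad I_i=1\{X_i>t_n\}.
$$

It has three layers: the number $\tau(n)=\sum I_i$ of exceedances, their times and their values. We ask how much information about the marginal tails it contains, and in which layer this information lies.

For independent observations the question was answered by Falk (1998). He proved local asymptotic normality (LAN) with a central sequence consisting of one term in $\tau(n)$ and one in the values, and he characterized the families for which the second term disappears. These include the normal location family and the Pareto shape family, so that in both cases counting is efficient. Falk and Liese (1998) and Aulbach and Falk (2012) treat further models with independent observations.

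For dependent observations there are many limit theorems for particular statistics. See Berman (1964), Mittal and Ylvisaker (1975) and Piterbarg (2023) for Gaussian extremes, and Drees (2000) and Kulik, Soulier and Wintenberger (2019) for tail empirical processes under mixing. Long memory can change the rates of convergence. This was shown for empirical processes by Dehling and Taqqu (1989), and for exceedances by Kulik and Soulier (2011) and Scheffel, Oesting and Stupfler (2025). Such results do not tell whether a slow rate is due to the statistic or to the data.

On the other hand, LAN is known for completely observed long-memory series; see Hallin, Taniguchi, Serroukh and Choy (1999), Brouste and Fukasawa (2018) and Takabatake, Yu and Zhang (2025). We know of no corresponding result for $N_n$. Its likelihood is a Gaussian integral in $n-\tau(n)$ dimensions, and in general it has no Markov structure.

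The answer is nevertheless simple. Transform the observations so that they are standard normal under the null hypothesis. Let $u$ be the transformed threshold and put $p=\bar\Phi(u)$. Write the alternative density of the $i$th observation on $(u,\infty)$ as $\varphi(z-h_i)(1+g_i(z))$, where the shift $h_i$ reproduces the exceedance probability. Under the conditions of Theorem 1.1, LAN holds with information

$$
h^\top(\Sigma+\kappa\,\mathrm{Id})^{-1}h+\sum_{i=1}^n\int_u^\infty g_i^2\,d\Phi,
\qquad \kappa=\frac{p}{\varphi(u)^2}\sim\frac1{2p\log(1/p)}.
$$

The first term belongs to the times and the second to the values. Our condition on $\Sigma$ admits nonstationary vectors, lattice fields and spectral poles at arbitrary frequencies. It requires a certain quantity to be $o(1/\log M)$, and Example 2.4 shows that $O(1/\log M)$ would not suffice.

Long memory limits the first term but not the second, and this changes Falk's conclusions in different ways for different families. For a normal mean, a vanishing fraction of the sample can carry all of its information (Example 2.1). For a Pareto tail, the information passes from the times to the values as the threshold is lowered (Example 2.3), and the estimator of Hill (1975) can be improved by a power of $n$ (Theorem 3.2). Throughout, the copula is Gaussian and is the same under the null hypothesis and the alternative. We do not study the estimation of $\Sigma$.

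In the proof we reveal a latent Gaussian vector, given which the observations are independent. We divide the shift $h$ between this vector and the remaining noise, as in the proof of the inequality of Stam (1959). The main step is to show that, for the right division, revealing the latent vector has added no information. For this we apply the Brascamp–Lieb inequality to its conditional distribution given the exceedance times. The random Hessian is controlled by an argument modelled on Rudelson (1999). Averaging the random Hessian of a log-concave measure is an idea familiar from Naddaf and Spencer (1997). The replacement of binary data by a noisy linear model is a standard approximation for mixed models [Breslow and Clayton (1993)].

The final step uses the following lemma, a simple instance of the principle studied by Le Cam and Yang (1988).

**Lemma 0.1.** *Let $\Lambda_n>0$ satisfy $E\Lambda_n=1$ and converge in distribution to some $\Lambda>0$ with $E\Lambda=1$. If $\log\Lambda_n=\ell_n+o_P(1)$, where $\ell_n$ is measurable with respect to a $\sigma$-field $\mathcal G_n$, then $\log E(\Lambda_n\mid\mathcal G_n)=\ell_n+o_P(1)$.*

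*Proof.* The sequence $\Lambda_n$ is uniformly integrable. For every $c>0$,

$$
E|E(\Lambda_n\mid\mathcal G_n)-\Lambda_n|\le 2E|\Lambda_n-\min(e^{\ell_n},c)|\le 2E(\Lambda_n-c)_++o(1).
$$

Hence the left side tends to zero. Since $\log\Lambda_n$ is tight, the assertion follows. $\square$

## 1. Main result

We work on the normal scale, so that under the null hypothesis the observations form a vector $Z\sim N(0,\Sigma)$. The transformed thresholds $u_i$ may depend on $i$. Put

$$
D_i=(u_i,\infty),\qquad p_i=\bar\Phi(u_i),\qquad \kappa_i=p_i/\varphi(u_i)^2,\qquad K=\operatorname{diag}(\kappa_i),
$$

and $u_*=\min_i u_i$, $p_*=\max_i p_i$. Dependence on $n$ is mostly suppressed. Expectations and stochastic order symbols refer to the null hypothesis. We write $\|\cdot\|_q$ for the norm of $L^q(\Phi)$ and $\preceq$ for the order of symmetric matrices.

Suppose that there are $\delta\in(0,1/4]$ and a function $v$, both independent of $n$, with $v(M)=o(1/\log M)$ as $M\to\infty$, such that for every $M\ge1$

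$$
\Sigma=A+B,\qquad 2\delta\,\mathrm{Id}\preceq A\preceq M\,\mathrm{Id},\qquad B\succeq0,\qquad \max_iB_{ii}\le v(M) \tag{1}
$$

for suitable matrices $A$ and $B$. Consider for example a stationary sequence with $\Sigma_{jl}=(2\pi)^{-1}\int_{-\pi}^\pi e^{\mathrm i(j-l)\omega}f(\omega)\,d\omega$. The decomposition $f=\min(f,M)+(f-M)_+$ shows that (1) holds whenever

$$
f\ge2\delta\qquad\text{and}\qquad\int f\log f<\infty .
$$

The same is true for a stationary field observed on arbitrary finite subsets of a lattice.

The thresholds are assumed to satisfy

$$
u_*\to\infty,\qquad \max_iu_i=O(u_*), \tag{2}
$$

and *at least one* of the conditions

$$
p_*^{\delta/4}\log n\to0, \tag{3a}
$$

$$
p_*u_*^4\max_i\sum_j\Sigma_{ij}^2\to0. \tag{3b}
$$

Condition (3a) excludes only very slowly growing thresholds. Condition (3b) follows from (2) for a stationary sequence with square summable correlations.

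Under the alternative, (M) holds with the same $\Sigma$, and the $i$th observation has on $D_i$ the density

$$
\varphi(z-h_i)(1+g_i(z)),\qquad\text{where}\quad\int_{D_i}g_i(z)\varphi(z-h_i)\,dz=0. \tag{4}
$$

Every density on $D_i$ with total mass in $(0,1)$ has exactly one such representation. We put $g_i=0$ outside $D_i$ and require

$$
u_*\max_i|h_i|\to0,\qquad \max_i\|g_i\|_\infty\to0,\qquad \sum_ip_i^{1/2}\|g_i\|_4^2=O(1), \tag{5}
$$

$$
h^\top(\Sigma+K)^{-1}h\to\mathcal I_1<\infty,\qquad \sum_i\|g_i\|_2^2\to\mathcal I_2<\infty. \tag{6}
$$

Let $\mathcal T=\sigma(I_1,\dots,I_n)$ be the $\sigma$-field of the exceedance times, and define

$$
\Delta_n^{(1)}=h^\top\Sigma^{-1}E(Z\mid\mathcal T),\qquad
\Delta_n^{(2)}=\sum_i\bigl\{g_i(Z_i)-E(g_i(Z_i)\mid\mathcal T)\bigr\}.
$$

**Theorem 1.1.** *Assume (1), (2), one of (3a) and (3b), and (4)–(6). Then the log-likelihood ratio of $N_n$ satisfies*

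$$
L_n=\Delta_n^{(1)}-\tfrac12\mathcal I_1+\Delta_n^{(2)}-\tfrac12\mathcal I_2+o_P(1), \tag{7}
$$

*and $(\Delta_n^{(1)},\Delta_n^{(2)})\to_{\mathcal D}N(0,\operatorname{diag}(\mathcal I_1,\mathcal I_2))$. The log-likelihood ratio of the times alone is $\Delta_n^{(1)}-\frac12\mathcal I_1+o_P(1)$. If (3b) holds, then moreover*

$$
\Delta_n^{(1)}=\sum_i\xi_i\,\frac{I_i-p_i}{\varphi(u_i)}+o_P(1),\qquad \xi=(\Sigma+K)^{-1}h. \tag{8}
$$

The times therefore provide the central sequence if and only if $\mathcal I_2=0$. For $\Sigma=\mathrm{Id}$ and identical marginals, $\Delta_n^{(1)}$ is a multiple of $\tau(n)-np$, and (7) is an expansion of the form found by Falk (1998).

**Remark 1.2.** Unbounded $g_i$ can be truncated. Choose $u_i'>u_i$ such that, under the alternative, the expected number of observations above these levels tends to zero. On $(u_i',\infty)$ replace $g_i$ by its average there with respect to $\varphi(z-h_i)\,dz$. This leaves the marginal distribution functions unchanged up to $u_i'$, so it changes the alternative law of $N_n$ by $o(1)$ in total variation. It therefore suffices to verify the conditions, and to form $\Delta_n^{(2)}$, with the modified functions.

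**Proof of Theorem 1.1.** The letters $c,C$ denote positive constants independent of $n$ and $i$. All estimates are uniform in $i$ and are meant for large $n$. Apply (1) with $M=p_*^{-\delta/8}$ and write $v=v(M)$. Since $\log M\asymp u_*^2$,

$$
vu_*^2\to0. \tag{9}
$$

Put $\Gamma=\Sigma-\delta\,\mathrm{Id}$, which is invertible. We may assume that

$$
Z=U+\sqrt\delta\,\nu,\qquad U=U^A+U^B,
$$

where $U^A,U^B,\nu$ are independent centered Gaussian vectors with covariance matrices $A-\delta\,\mathrm{Id}$, $B$ and $\mathrm{Id}$. Thus $U\sim N(0,\Gamma)$, and the $Z_i$ are independent given $U$.

We use two standard inequalities for a centered Gaussian vector $Y$. The Poincaré inequality is $\operatorname{Var}W(Y)\le\|\operatorname{Cov}Y\|\,E|\nabla W(Y)|^2$. The inequality of Maurey and Pisier [Pisier (1986)] is

$$
E\,\Theta\bigl(W(Y)-EW(Y)\bigr)\le E\,\Theta\bigl(\tfrac\pi2W'(Y)Y^*\bigr). \tag{10}
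$$

In (10), $Y^*$ is an independent copy of $Y$, the function $\Theta$ is convex, and $W$ is a $C^1$ map with bounded derivative into a finite-dimensional space.

For $\psi\in L^2(\Phi)$ vanishing outside $D_i$, define smooth functions $G$ and $\bar G$ by Gaussian convolution, so that

$$
G(U_i)=E(\psi(Z_i)\mid U),\qquad \bar G(U_i^B)=E(\psi(Z_i)\mid U^B).
$$

Then $E(G'(U_i)\mid U^B)=\bar G'(U_i^B)$ and $EG'(U_i)=E(\psi(Z_i)Z_i)$. For functions $\psi_i$ we write $G_i,\bar G_i$.

**Fact 1.** *For $j=0,1,2$ we have $EG^{(j)}(U_i)^2\le Cp_*^{\delta/4}\|\psi\|_2^2$.*

Let $c_m$ be the coefficients of $\psi$ in the orthonormal Hermite basis. Hypercontractivity [Nelson (1973)] and Hölder's inequality give, for $0<\theta<1$,

$$
\sum_m\theta^mc_m^2\le\|\psi\|_{1+\theta}^2\le p_*^{(1-\theta)/(1+\theta)}\|\psi\|_2^2. \tag{11}
$$

Since

$$
EG^{(j)}(U_i)^2=\sum_{m\ge j}\frac{m!}{(m-j)!}(1-\delta)^{m-j}c_m^2\le C\sum_m(1-\delta/2)^mc_m^2,
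$$

Fact 1 follows.

**Fact 2.** *For $j=1,2$ we have $(E|\bar G^{(j)}(U_i^B)|^4)^{1/4}\le Cu_i^jp_i^{1/2}\|\psi\|_2$.*

Differentiating the density of $N(l,1-B_{ii})$ with respect to $l$ gives

$$
|\bar G^{(j)}(l)|\le C\int_{D_i}|\psi(z)|z^je^{3z|l|}\,d\Phi(z).
$$

The $L^4$ norm of $e^{3z|U_i^B|}$ is at most $2e^{18vz^2}$. By (9), $\int_{D_i}z^{2j}e^{36vz^2}d\Phi\le Cu_i^{2j}p_i$. Now apply the inequalities of Minkowski and Cauchy–Schwarz.

**Fact 3.** *Let $\psi_i$ vanish outside $D_i$, and suppose that*

$$
\sum_i\|\psi_i\|_2^2\to s^2,\qquad\sum_i\|\psi_i\|_4^4\to0,\qquad\sum_ip_i^{1/2}\|\psi_i\|_4^2=O(1).
$$

*Then $\sum_i\psi_i(Z_i)^2\to s^2$ in probability. The conditional law, given $U$, of*

$$
\mathcal M_n(\psi)=\sum_i\{\psi_i(Z_i)-G_i(U_i)\}
$$

*converges in probability to $N(0,s^2)$.*

Decompose the variance of $\sum_iE(\psi_i(Z_i)^2\mid U)$ by conditioning on $U^B$. By the Poincaré inequality and Facts 1 and 2, applied to $\psi_i^2$, this variance is at most

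$$
CMp_*^{\delta/4}\sum_i\|\psi_i\|_4^4+Cvu_*^2\Bigl(\sum_ip_i^{1/2}\|\psi_i\|_4^2\Bigr)^2\to0.
$$

The difference $\sum_i\{\psi_i(Z_i)^2-E(\psi_i(Z_i)^2\mid U)\}$ has variance at most $\sum\|\psi_i\|_4^4$. This proves the first assertion. Also $\sum EG_i(U_i)^2\to0$ by Fact 1. Hence the conditional variance of $\mathcal M_n(\psi)$ tends to $s^2$, and Lyapunov's theorem applies conditionally on $U$.

We now construct the enlarged experiment. Put

$$
\xi=(\Sigma+K)^{-1}h,\qquad d=(K+\delta\,\mathrm{Id})\xi,\qquad\text{so that}\quad h=\Gamma\xi+d.
$$

By (6), both $\xi^\top\Sigma\xi$ and $\xi^\top K\xi$ are bounded. Therefore $|\xi|^2\le Cp_*u_*^2$ and

$$
|(\Gamma\xi)_i|\le M|\xi|+(B_{ii}\,\xi^\top B\xi)^{1/2}=o(1/u_*).
$$

Together with (5) and $\varphi(u_i)\sim u_ip_i$, this yields

$$
u_*\max_i|d_i|\to0,\qquad u_id_i=(1+o(1))\frac{\xi_i}{\varphi(u_i)},\qquad p_iu_i^2d_i^2=(1+o(1))\kappa_i\xi_i^2. \tag{12}
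$$

Let $T_i$ be the increasing bijection of $D_i$ that carries the density $\varphi(z-h_i)$ to the density (4). Under the enlarged alternative, let $U\sim N(\Gamma\xi,\Gamma)$ and $\tilde Z=U+d+\sqrt\delta\,\nu$, and record $(i,T_i(\tilde Z_i))$ whenever $\tilde Z_i>u_i$. Since $\tilde Z\sim N(h,\Sigma)$, this produces the alternative law of $N_n$. The likelihood ratio of the pair $(U,N_n)$ is

$$
\Lambda_n=\exp\bigl(\xi^\top U-\tfrac12\xi^\top\Gamma\xi\bigr)\prod_i(1+V_i),
$$

where $1+V_i$ is the conditional likelihood ratio of the $i$th censored observation given $U$. The $V_i$ are conditionally independent and centered given $U$.

**Fact 4.** *We have $E(V_i-g_i(Z_i)-u_id_iI_i)^2=o(\|g_i\|_2^2+\kappa_i\xi_i^2)$.*

We drop the index $i$. Let $\rho_n\to0$ be a common upper bound for $\|g\|_\infty$, $u|h|$, $u|d|$ and $1/u$. For $z>u$, write $T^{-1}(z)=z-a(z)$, and let $\bar g(z)$ be the average of $g$ over $(z,\infty)$ with respect to $\varphi(\cdot-h)$. Then

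$$
\bar\Phi(z-a(z)-h)=\bar\Phi(z-h)(1+\bar g(z)).
$$

The normal hazard rate is at least $u/2$ beyond $u-h$, so $|a|\le4|\bar g|/u$.

Regard $g$ and $\bar g$ as functions of $y=\log(p/\bar\Phi(z))$. An increment $s$ of $y$ changes $hz$ by at most $s|h|/u\le s/4$. Consequently

$$
|\bar g(y)|\le\tfrac54\int_0^\infty|g(y+s)|e^{-3s/4}\,ds.
$$

Translation by $s$ has norm at most $e^{s/2}$ in $L^2(e^{-y}dy)$. It follows that

$$
\|a1_D\|_2\le C\|g\|_2/u,\qquad |a|\le C\rho_n/u. \tag{13}
$$

The normal variable $\eta=\nu/\sqrt\delta-Z$ is uncorrelated with $Z$, hence independent of it. Since $(T^{-1})'(z)=(1+g(z))\varphi(z-h)/\varphi(z-a(z)-h)$, a change of variables gives, on $\{Z>u\}$,

$$
1+V=(1+g(Z))(1+b_1)(1+b_2),
$$

where, with $a=a(Z)$,

$$
b_1=e^{dZ}-1,\qquad b_2=\exp\Bigl\{(a+d)\eta+ah+\frac{a^2}2-\frac{(a+d)^2}{2\delta}\Bigr\}-1.
$$

Given $Z>u$, the variable $u(Z-u)$ is stochastically smaller than a standard exponential variable. Thus

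$$
E((b_1-ud)^2I)\le C\rho_n^2pu^2d^2,\qquad E(b_2^2\mid Z)\le C(a^2+d^2)\le C\rho_n^2.
$$

From $V-g-b_1=gb_1+(1+g)(1+b_1)b_2$ and (13) we obtain

$$
E((V-g-ud)^2I)\le C\rho_n^2(\|g\|_2^2+pu^2d^2).
$$

On $\{Z\le u\}$ we have $1+V=\Phi(x-d/\sqrt\delta)/\Phi(x)$, where $x=(u-U)/\sqrt\delta$. Hence $|V|\le C|d|\varphi(x)e^{|x|}/\Phi(x)$ there. Since $E\varphi(x)=\sqrt\delta\,\varphi(u)$ and $P(x<0)\le p$,

$$
E\frac{\varphi(x)^2e^{2|x|}}{\Phi(x)}\le CE\varphi(x)+CP(x<0)\le Cpu. \tag{14}
$$

So $E(V^2(1-I))\le Cpud^2$, and Fact 4 follows from (12).

Next define

$$
\psi_i=g_i+\frac{\xi_i-\int zg_i(z)\,d\Phi(z)}{\varphi(u_i)}\,1_{D_i}. \tag{15}
$$

The constant is chosen so that $E(\psi_i(Z_i)Z_i)=\xi_i$ *exactly*. By (4), $\int g_i(z)e^{h_i(z-u_i)}d\Phi=0$. The Cauchy–Schwarz inequality then gives

$$
\Bigl|\int g_i\,d\Phi\Bigr|\le C\frac{|h_i|}{u_i}p_i^{1/2}\|g_i\|_2,\qquad
\Bigl|\int zg_i\,d\Phi\Bigr|\le\frac C{u_i}p_i^{1/2}\|g_i\|_2.
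$$

With (12) we conclude that $\max\|\psi_i\|_\infty\to0$ and

$$
\sum_i\|\psi_i-g_i-u_id_i1_{D_i}\|_2^2\to0,\qquad\sum_i\|\psi_i\|_2^2=\xi^\top K\xi+\mathcal I_2+o(1). \tag{16}
$$

Put

$$
S_n(h,g)=\xi^\top U+\mathcal M_n(\psi)=\sum_i\psi_i(Z_i)-R_n(\psi),
\qquad R_n(\psi)=\sum_i\{G_i(U_i)-\xi_iU_i\}. \tag{17}
$$

This expression is linear in $(h,g)$. We have $\xi^\top\Gamma\xi+\xi^\top K\xi\to\mathcal I_1$. Apply Fact 3 to the linear combinations of $S_n(h,0)$ and $S_n(0,g)$, along subsequences on which $\xi^\top K\xi$ converges. This gives

$$
(S_n(h,0),S_n(0,g))\to_{\mathcal D}N(0,\operatorname{diag}(\mathcal I_1,\mathcal I_2)). \tag{18}
$$

By Fact 4 and (16), $\sum E(V_i-\psi_i(Z_i))^2\to0$. Conditional centering and conditional independence imply

$$
\xi^\top U+\sum_iV_i-S_n(h,g)\to0\quad\text{in }L^2. \tag{19}
$$

Moreover $\max|V_i|=o_P(1)$ and $\sum V_i^2=\xi^\top K\xi+\mathcal I_2+o_P(1)$. Expanding the logarithm, we arrive at

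$$
\log\Lambda_n=S_n(h,g)-\tfrac12(\mathcal I_1+\mathcal I_2)+o_P(1). \tag{20}
$$

The only unobserved term in (17) is $R_n(\psi)$. Its variance may tend to infinity, but we show that it can be recovered from the exceedance times.

For $l\in\mathbb R$ put $x=(u_i-l)/\sqrt\delta$ and

$$
w_i(l)=u_i\varphi(x)\chi_i(x)^2,\qquad\chi_i(x)=\bigl(1-(x-\sqrt\delta\,u_i)^2\bigr)_+.
$$

The function $w_i$ is $C^1$ and has compact support. The squared Lipschitz constant of $w_i^{1/2}$ is at most $Cu_i^3\varphi(\sqrt\delta\,u_i-1)=p_i^{\delta+o(1)}$. Hence

$$
w_i\le1,\qquad(w_i')^2\le p_*^{\delta/2}w_i. \tag{21}
$$

Let $\bar w_i=E(w_i(U_i)\mid U^B)$. We claim that

$$
(E\bar w_i^{-2})^{1/2}\le C/(p_iu_i^2). \tag{22}
$$

Indeed, $\varphi(x)/\sqrt\delta$ is the conditional density of $Z_i$ at $u_i$ given $U_i=l$. With $s^2=1-B_{ii}$, Bayes' formula therefore shows that, on $\{U_i^B=l\}$,

$$
\bar w_i=\frac{u_i\sqrt\delta}{s}\,\varphi\Bigl(\frac{u_i-l}s\Bigr)E\bigl(\chi_i(\nu_i)^2\mid Z_i=u_i,\ U_i^B=l\bigr).
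$$

The conditional law of $\nu_i$ here is normal, with variance $1-\delta/s^2\in[1/2,1]$ and mean $\sqrt\delta(u_i-l)/s^2$. This mean is within $1+|l|$ of $\sqrt\delta\,u_i$. By (9) we get $\bar w_i\ge cp_iu_i^2\exp(-2u_i|l|-Cl^2)$. Since $\operatorname{Var}U_i^B\le v$, a second use of (9) proves (22).

Define the $U^B$-measurable matrix $Q=(\Gamma^{-1}+\operatorname{diag}(\bar w_i))^{-1}$. It satisfies

$$
Q_{ii}\le\Gamma_{ii}\le1,\qquad Q\preceq\operatorname{diag}(1/\bar w_i). \tag{23}
$$

**Fact 5.** *Under (3a), outside an event of probability $o(n^{-2})$,*

$$
\bigl(\Gamma^{-1}+\operatorname{diag}(w_i(U_i))\bigr)^{-1}\preceq2Q.
$$

We argue conditionally on $U^B$. Let $q_i$ be the $i$th column of $Q^{1/2}$, so that $|q_i|\le1$, and put $W=\sum_iw_i(U_i)q_iq_i^\top$. Then $0\preceq EW\preceq\mathrm{Id}$ and

$$
Q^{1/2}\bigl(\Gamma^{-1}+\operatorname{diag}(w_i(U_i))\bigr)Q^{1/2}=\mathrm{Id}+W-EW.
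$$

It suffices to bound the probability that $\|W-EW\|>1/2$.

Let $U^*$ be an independent copy of $U^A$, and let $E^*$ denote expectation over $U^*$. The derivative of $W$ in the direction $U^*$ is $Y=\sum_iU_i^*Y_i$, where $Y_i=w_i'(U_i)q_iq_i^\top$. By (1) and (21),

$$
E^*Y^2=\sum_{i,j}(A-\delta\,\mathrm{Id})_{ij}Y_iY_j\preceq M\sum_iY_i^2\preceq Mp_*^{\delta/2}W.
$$

For a centered symmetric Gaussian matrix $Y$ and $r\in\mathbb N$, the noncommutative Khintchine inequality gives $E^*\operatorname{tr}Y^{2r}\le(2r)^r\operatorname{tr}((E^*Y^2)^r)$ [see Buchholz (2001)]. The number $m=E\operatorname{tr}((W-EW)^{2r})$ is finite, since $W$ is bounded. By (10),

$$
m\le(5rMp_*^{\delta/2})^rE\operatorname{tr}W^r\le n(10rMp_*^{\delta/2})^r(1+m),
$$

where we used $\|W\|\le1+\|W-EW\|$. Take $r=\lceil\log n\rceil$. Then $rMp_*^{\delta/2}\to0$ by (3a). Hence $m$ tends to zero faster than every power of $1/n$, uniformly in $U^B$. So does $P(\|W-EW\|>1/2)\le4^rm$, which proves Fact 5.

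In the next two facts, $\psi_i$ are arbitrary functions vanishing outside $D_i$, and $R_n(\psi)$ is defined by (17) with $\xi_i=E(\psi_i(Z_i)Z_i)$.

**Fact 6.** *Under (3a), if $|\psi_i|\le1$ and $\sum\|\psi_i\|_2^2=O(1)$, then $E\operatorname{Var}(R_n(\psi)\mid\mathcal T)\to0$.*

Given $\mathcal T$, the vector $U$ has a density proportional to

$$
\exp(-\tfrac12l^\top\Gamma^{-1}l)\prod_{I_i=0}\Phi(x_i)\prod_{I_i=1}\bar\Phi(x_i),\qquad x_i=(u_i-l_i)/\sqrt\delta.
$$

The Hessian of its negative logarithm is $\Gamma^{-1}$ plus a nonnegative diagonal matrix. The $i$th entry of that matrix is at least $w_i(l_i)$, whatever the value of $I_i$. To see this, note that on the support of $w_i$ we have $x_i\ge\sqrt\delta\,u_i-1\to\infty$. There the entry is at least $x_i\varphi(x_i)/\delta\ge u_i\varphi(x_i)$ if $I_i=0$, and it equals $(1+o(1))/\delta\ge1$ if $I_i=1$.

The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}R\le E(\nabla R^\top(\nabla^2\mathcal V)^{-1}\nabla R)$ under a density $e^{-\mathcal V}$ with positive definite Hessian $\nabla^2\mathcal V$. With $\zeta_i=G_i'(U_i)-\xi_i$, it gives

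$$
E\operatorname{Var}(R_n(\psi)\mid\mathcal T)\le E\,\zeta^\top\bigl(\Gamma^{-1}+\operatorname{diag}(w_i(U_i))\bigr)^{-1}\zeta\le2E\,\zeta^\top Q\zeta+o(1).
$$

In the last step we used Fact 5. On its exceptional event the quadratic form is at most $\zeta^\top\Gamma\zeta\le Cn^2$, because $|G_i'|\le\delta^{-1/2}$.

Write $\zeta=\zeta^A+\zeta^B$, where

$$
\zeta_i^A=G_i'(U_i)-\bar G_i'(U_i^B),\qquad\zeta_i^B=\bar G_i'(U_i^B)-\xi_i.
$$

Given $U^B$, the vector $\zeta^A$ is centered and $Q$ is fixed. Apply the Poincaré inequality to each coordinate of $Q^{1/2}\zeta^A$. By (23) and Fact 1,

$$
E(\zeta^A)^\top Q\zeta^A\le M\sum_iE\bigl(Q_{ii}G_i''(U_i)^2\bigr)\le CMp_*^{\delta/4}\sum_i\|\psi_i\|_2^2\to0.
$$

The variable $\zeta_i^B$ is centered by the definition of $\xi_i$. Thus (10) and Fact 2 give $(E|\zeta_i^B|^4)^{1/2}\le Cvu_i^4p_i\|\psi_i\|_2^2$. By (23), (22) and (9),

$$
E(\zeta^B)^\top Q\zeta^B\le\sum_iE\frac{(\zeta_i^B)^2}{\bar w_i}\le Cvu_*^2\sum_i\|\psi_i\|_2^2\to0.
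$$

This proves Fact 6.

**Fact 7.** *Under (3b), $\operatorname{Var}R_n(\psi)=o(\sum_i\|\psi_i\|_2^2)$ for all square integrable $\psi_i$.*

Let $c_{im}$ be the Hermite coefficients of $\psi_i$. Since $c_{i1}=\xi_i$,

$$
\operatorname{Var}R_n(\psi)=\sum_{i,j}\sum_{m\ge2}c_{im}c_{jm}\Gamma_{ij}^m\le\sum_{i,j}\sum_{m\ge2}c_{im}^2|\Gamma_{ij}|^m.
$$

If $|\Gamma_{ij}|\le u_*^{-2}$, then (11) with $\theta=u_*^{-2}$ bounds the inner sum by $Cp_*u_*^4\Sigma_{ij}^2\|\psi_i\|_2^2$. These terms are negligible by (3b).

If $|\Gamma_{ij}|>u_*^{-2}$, then $|(A-\delta\,\mathrm{Id})_{ij}|\ge u_*^{-2}/2$ by (9). Each row of $A-\delta\,\mathrm{Id}$ has squared length at most $M$, so for each $i$ there are at most $4Mu_*^4$ such indices $j$. Since $|\Gamma_{ij}|\le1-\delta$, each contributes at most $p_*^{\delta/4}\|\psi_i\|_2^2$ by (11). As $Mu_*^4p_*^{\delta/4}\to0$, Fact 7 follows.

We can now finish the proof. The multiples of $I_i$ in (15) are $\mathcal T$-measurable. Hence (17) and Fact 6 or Fact 7 show that

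$$
\begin{aligned}
S_n(h,0)&=E(S_n(h,0)\mid\mathcal T)+o_P(1),\\
S_n(0,g)&=E(S_n(0,g)\mid\mathcal T)+\Delta_n^{(2)}+o_P(1).
\end{aligned} \tag{24}
$$

It remains to identify the two conditional expectations.

The variable $1+E(V_i\mid U,\mathcal T)$ is the conditional likelihood ratio of $I_i$ given $U$, and it does not depend on $g_i$. Comparing (19) for the alternatives $(h,g)$ and $(h,0)$, we obtain $E(S_n(0,g)\mid\mathcal T)\to0$ in $L^2$.

Next put $s_i=E(\nu_i/\sqrt\delta\mid U,\mathcal T)$. On $\{I_i=1\}$ use $\nu_i/\sqrt\delta=Z_i+\eta_i$. On $\{I_i=0\}$ we have $s_i=-\varphi(x)/(\sqrt\delta\,\Phi(x))$, with $x$ as in (14). This gives $E(s_i-u_iI_i)^2\le Cp_iu_i$. Exactly as in (19), it follows that $S_n(h,0)-\xi^\top U-\sum d_is_i\to0$ in $L^2$. Gaussian regression yields

$$
E(\xi^\top U+d^\top\nu/\sqrt\delta\mid Z)=(\Gamma\xi+d)^\top\Sigma^{-1}Z=h^\top\Sigma^{-1}Z.
$$

Therefore $E(S_n(h,0)\mid\mathcal T)=\Delta_n^{(1)}+o_P(1)$, and (24) becomes

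$$
S_n(h,0)=\Delta_n^{(1)}+o_P(1),\qquad S_n(0,g)=\Delta_n^{(2)}+o_P(1).
$$

Since $L_n=\log E(\Lambda_n\mid N_n)$, expansion (7) and the limit law follow from (18), (20) and Lemma 0.1. The law of the times does not depend on $g$, so the assertion about the times follows by taking $g=0$ and $\mathcal G_n=\mathcal T$. Finally, (8) follows from (17) and Fact 7. $\square$

**Remark 1.3.** Formulas (15) and (17) define $S_n(h,g)$ for all $h$ and all square integrable $g_i$. It is linear in $(h,g)$, and

$$
ES_n(h,g)^2\le C\Bigl(h^\top(\Sigma+K)^{-1}h+\sum_i\|g_i\|_2^2\Bigr).
$$

Suppose that in a parametric model $(h,g)$ depends linearly on a local parameter, up to an error for which the right side tends to zero. Then Theorem 1.1 yields LAN in the usual vector form. By passing to subsequences, it suffices that the sum of the two expressions in (6) converges.

## 2. Examples

In this section the threshold $u$ and the perturbation $(h,g)$ are the same for all observations, except for $h$ in Example 2.4. In Examples 2.1–2.3 we assume (1), (2), one of (3a) and (3b), and

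$$
k=np\to\infty.
$$

Note that $u^2\sim2\log(n/k)$ and $n/\kappa\sim ku^2$. Let $\mathbf 1=(1,\dots,1)^\top$ and put

$$
J_n=\mathbf 1^\top(\Sigma+\kappa\,\mathrm{Id})^{-1}\mathbf 1,\qquad J_n^0=\mathbf 1^\top\Sigma^{-1}\mathbf 1,\qquad\sigma_n^2=n^{-2}\,\mathbf 1^\top\Sigma\mathbf 1.
$$

Since $1/J_n$ is the minimum of $w^\top(\Sigma+\kappa\,\mathrm{Id})w$ over weights with sum one,

$$
\frac1{J_n^0}+\frac\kappa n\le\frac1{J_n}\le\sigma_n^2+\frac\kappa n. \tag{25}
$$

With $M$ and $v$ as in (9), we have $\sigma_n^2\le M/n+v$. Hence $u^2/J_n\to0$, and every shift of order $J_n^{-1/2}$ satisfies the first part of (5).

Given an exceedance, $y=\log(p/\bar\Phi(z))$ is standard exponential. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(e^{-y}dy)$ and use the orthonormal functions

$$
e_0=1,\qquad e_1=y-1,\qquad e_2=y^2/2-2y+1.
$$

Then $\sum\|g_i\|_2^2=k\langle g,g\rangle$, and the last part of (5) says that $k^{1/2}g$ is bounded in $L^4(e^{-y}dy)$. In Examples 2.2 and 2.3 we shall have $|\log(1+g)|\le\rho_n(1+y)$ with $\rho_n\log k\to0$. Remark 1.2 then applies with the cut at $y=2\log k$. The modified function tends to zero uniformly and differs from $g$ by $o(k^{-1/2})$ in $L^4(e^{-y}dy)$.

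By *long memory of order $\alpha\in(0,1)$* we mean that $Z$ is stationary with spectral density

$$
f(\omega)=|1-e^{\mathrm i\omega}|^{\alpha-1}f^*(\omega),\qquad f^*\text{ continuous and positive}. \tag{26}
$$

This includes fractional Gaussian noise with Hurst index $1-\alpha/2$ and invertible fractional ARIMA sequences with memory parameter $(1-\alpha)/2$. Under (26), condition (1) holds and $\sigma_n^2\asymp n^{-\alpha}$. By Adenstedt (1974), $J_n^0/n^\alpha$ has a finite positive limit. So (25) gives

$$
J_n\asymp\min(ku^2,n^\alpha). \tag{27}
$$

**Example 2.1** (Normal mean). Let $X_i=\mu+Z_i$. Then $g=0$, the times provide the central sequence, and the information about $\mu$ is $J_n$. The information in the complete sample is $J_n^0$.

(i) *Weak dependence.* Suppose that (3b) holds and $ku^2\sigma_n^2\to0$, as is the case for every bounded spectral density. Then $J_n\sim ku^2$ by (25). For the shift $J_n^{-1/2}$, the vector $\xi$ in (8) and the constant vector $\xi^0=J_n^{1/2}\mathbf 1/n$ satisfy

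$$
(\xi-\xi^0)^\top(\Sigma+\kappa\,\mathrm{Id})(\xi-\xi^0)=J_n(\sigma_n^2+\kappa/n)-1\to0.
$$

By Remark 1.3 and Fact 7, we may replace $\xi$ by $\xi^0$ in (8). Thus $(\tau(n)-k)/k^{1/2}$ is the central sequence, as in the independent case.

(ii) *Long memory.* Under (26),

$$
J_n/J_n^0\to1\quad\Longleftrightarrow\quad k\log n/n^\alpha\to\infty. \tag{28}
$$

The condition on the right is equivalent to $ku^2/n^\alpha\to\infty$, and its necessity follows from (25).

For sufficiency, let $m=\lceil\epsilon n\rceil$. Convolve the optimal weights for a complete sample of size $n-m+1$ with the uniform weights on $m$ consecutive points. The Fourier transform $\phi_m$ of the uniform weights satisfies $|\phi_m(\omega)|\le\min(1,\pi/|m\omega|)$. Hence $|\phi_m|^2(f+\kappa)\le(1+C\kappa m^{\alpha-1})f$, and

$$
1/J_n\le(1+C\kappa m^{\alpha-1})/J_{n-m+1}^0.
$$

Since $\kappa m^{\alpha-1}\to0$, we get $\liminf J_n/J_n^0\ge(1-\epsilon)^\alpha$ for every $\epsilon\in(0,1)$. This proves (28). For Hurst index $0.9$, for instance, the times of about $n^{1/5}$ exceedances are asymptotically as informative about $\mu$ as all $n$ observations.

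(iii) *Alternating long memory.* Let $Z_i=(-1)^iZ_i^*$, where $Z^*$ is fractional Gaussian noise with $\alpha<1/2$, and let $n^{2\alpha}\le k\le n^{1-\epsilon}$. The spectral density is bounded near zero, so $\sigma_n^2=O(1/n)$ and $J_n\sim ku^2$. The information is that of independent observations. However, the second Hermite term of the count shows that

$$
\operatorname{Var}\tau(n)\ge\tfrac12u^2\varphi(u)^2\sum_{i,j}\Sigma_{ij}^2\asymp k^2u^4n^{-2\alpha},
$$

which is of larger order than $k$. The count is thus far more variable than under independence, although the times have lost no information. Here (3b) fails, and Fact 6 is needed.

**Example 2.2** (Normal location and scale). Parametrize the normal family by requiring that $u-h+(1-b)(z-u)$ be standard normal, where $b<1$. The standard deviation of $z$ is then $1/(1-b)$, and (4) holds with

$$
1+g(z)=(1-b)\exp\{b(z-u)(z-h)-b^2(z-u)^2/2\}.
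$$

Take $h=s_1J_n^{-1/2}$ and $b=s_2k^{-1/2}$. We have $z(z-u)\le2y$, and $(z-u)(z-h)\to y$ for fixed $y$. Therefore $k^{1/2}g\to s_2e_1$ in $L^4(e^{-y}dy)$. So LAN holds in $(s_1,s_2)$, with the identity as information matrix. When the mean is unknown, the efficiency bound for the logarithm of the standard deviation is $1/k$, whichever matrix $\Sigma$ satisfying our conditions is used.

**Example 2.3** (Pareto tail). Assume (26), and suppose that

$$
P(X_i>x)=(x/x_0)^{-1/\gamma},\qquad x\ge t_n, \tag{29}
$$

with unknown $\gamma>0$ and $x_0>0$. Then $y=\gamma^{-1}\log(x/t_n)$.

We first expand $z$ as a function of $y$. With the hazard rate $\lambda=\varphi/\bar\Phi$, we have $z'=1/\lambda(z)$ and $z''=-\lambda'(z)/\lambda(z)^3$. Thus $|z''|\le u^{-3}$ and $u^3z''\to-1$ pointwise. Taylor's formula and dominated convergence give the orthogonal decomposition

$$
z=\lambda(u)e_0+\beta_1e_1+z^\perp,\qquad\beta_1\sim u^{-1},\qquad u^3z^\perp\to-e_2\quad\text{in }L^4(e^{-y}dy). \tag{30}
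$$

Put $\beta_2^2=\langle z^\perp,z^\perp\rangle\sim u^{-6}$.

Consider the Pareto alternative with index $\gamma e^b$ and exceedance probability $\bar\Phi(u-h)$. Its function $g$ satisfies

$$
\begin{aligned}
\log(1+g)&=\log\frac{\bar\Phi(u-h)}p-b+(1-e^{-b})y-hz+\frac{h^2}2\\
&=(b-\beta_1h)e_1-hz^\perp+O(h^2+b^2y).
\end{aligned}
$$

Choose

$$
h=s_1(J_n+k\beta_2^2)^{-1/2},\qquad b=\beta_1h+s_2k^{-1/2}. \tag{31}
$$

Then $h^2+b^2=o(k^{-1/2})$. Indeed, $J_n\ge ck$ if $k\le n^\alpha$, by (27), and $k\beta_2^2\ge ck/\log^3k$ otherwise. Consequently

$$
g=s_2k^{-1/2}e_1-hz^\perp+o(k^{-1/2})\quad\text{in }L^4(e^{-y}dy).
$$

Condition (5) holds after truncation, and $h^2J_n+k\langle g,g\rangle\to s_1^2+s_2^2$. By Theorem 1.1 and Remark 1.3, the model is LAN in $(s_1,s_2)$ with the identity as information matrix.

Apply Hájek's convolution and local asymptotic minimax theorems [van der Vaart (1998), Chapter 8] to the linear functional $b$ in (31). They show that the efficiency bound for $\gamma$ is $\gamma^2\mathsf V_n$, where

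$$
\mathsf V_n=\frac1k+\frac{\beta_1^2}{J_n+k\beta_2^2}\sim\frac1k+\frac1{u^2J_n+ku^{-4}}. \tag{32}
$$

By (27) there are three regimes, where $\ll$ means that the ratio tends to zero.

| Expected number of exceedances | Bound |
|---|---|
| $k\ll n^\alpha\log n$ | $\mathsf V_n\sim1/k$ |
| $n^\alpha\log n\ll k\ll n^\alpha\log^3n$ | $\mathsf V_n\asymp1/(n^\alpha\log n)$ |
| $n^\alpha\log^3n\ll k$ | $\mathsf V_n\sim4\log^2(n/k)/k$ |

Now suppose that $x_0=1$ is known, as in Example 3.2 of Falk (1998). Then $\log\bar\Phi(u-h)=e^{-b}\log p$, so that $h\sim bu/2$ and $b-\beta_1h\sim b/2$. The information about $\log\gamma$ is asymptotically

$$
\tfrac14u^2J_n+\tfrac14k,
$$

the first term coming from the times and the second from the values. The times carry asymptotically all the information if and only if $k\ll n^\alpha\log n$. If $n^\alpha\log n\ll k$, their share tends to zero, and with it the share of $\tau(n)$. The conclusion for independent observations is then reversed.

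**Example 2.4** (Counterexample at the boundary of (1)). Let $n$ be even, $k=n^{1/2}$ and

$$
Z_i=u^{-1}\zeta+(1-u^{-2})^{1/2}\nu_i,
$$

with independent standard normal variables $\zeta,\nu_1,\dots,\nu_n$. Take $B=u^{-2}\mathbf 1\mathbf 1^\top$ for $M<n$ and $B=0$ otherwise. Then (1) holds with $v(M)=O(1/\log M)$. Let $h_i=(-1)^i/(uk^{1/2})$ and $g_i=0$. Conditions (2), (3a) and (4)–(6) hold, with $\mathcal I_1=1$.

Given $\zeta$, the observations are independent and have exceedance probability $pe^{\zeta-1/2}(1+o(1))$. Their conditional log-likelihood ratio has the usual Taylor expansion

$$
k^{-1/2}\sum_i(-1)^iI_i-\frac{\tau(n)}{2k}+o_P(1).
$$

Its conditional limit is $N(-\mathcal J/2,\mathcal J)$, where $\mathcal J=e^{\zeta-1/2}$. The leading terms are observable, so Lemma 0.1 shows that $L_n$ has the same expansion. Its limit is a nondegenerate normal variance mixture, and LAN fails.

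## 3. Efficient estimators

We call an estimator *efficient* if it is regular and attains the bound of Hájek's convolution theorem for estimators based on $N_n$. By Le Cam's third lemma, this holds when its normalized error is the appropriate linear function of the central sequence, up to $o_P(1)$.

We first consider maximum likelihood with $\Sigma$ known.

**Theorem 3.1.** *Assume (1), and suppose that the standardized thresholds at the true parameter satisfy (2) and one of (3a) and (3b).*

(i) *Let $X=\mathbf C\vartheta+Z$, where $\vartheta$ has fixed dimension and the design matrix $\mathbf C$ has full column rank and rows $\mathbf c_i^\top$. Put $\mathbf J_n=\mathbf C^\top(\Sigma+K)^{-1}\mathbf C$, and assume that $u_*^2\max_i\mathbf c_i^\top\mathbf J_n^{-1}\mathbf c_i\to0$. Then the maximum likelihood estimator based on the exceedance times alone exists with probability tending to one, is efficient, and satisfies*

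$$
\mathbf J_n^{1/2}(\hat\vartheta_n-\vartheta)\to_{\mathcal D}N(0,\mathrm{Id}).
$$

(ii) *Let $X_i=\mu+\sigma Z_i$, with a common threshold and $k\to\infty$. Then the maximum likelihood estimator of $(\mu,\sigma)$ based on $N_n$ exists with probability tending to one and is efficient in the parametrization of Example 2.2. In particular, $k^{1/2}(\hat\sigma_n/\sigma-1)\to_{\mathcal D}N(0,1)$.*

*Proof.* In (i), apply Theorem 1.1 with $h=\mathbf C\mathbf J_n^{-1/2}s$ and $g=0$. In (ii), use Example 2.2. In both cases the relevant log-likelihood ratio is

$$
s^\top\Delta_n-|s|^2/2+o_P(1)
$$

for each fixed $s$, where $\Delta_n\to_{\mathcal D}N(0,\mathrm{Id})$ is a central sequence for $N_n$.

Both log-likelihoods are concave in $s$, because marginals of log-concave functions are log-concave [Prékopa (1973)]. In (i) the likelihood is the Gaussian measure of a translated orthant. In (ii) it is $(1-b)^{\tau(n)}$ times a Gaussian density whose observed arguments are affine in $(h,b)$ and whose other arguments are integrated over $(-\infty,u-h]$. For independent observations this use of an affine parametrization is due to Olsen (1978).

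For concave functions the pointwise expansion is uniform on compact sets, and the maximizer is $\Delta_n+o_P(1)$; this is the convexity lemma of Hjort and Pollard (1993). The assertions follow. $\square$

Part (i) applies to all three cases of Example 2.1. In particular, under the condition in (28), it gives an estimator of the mean that uses only the exceedance times and has the same asymptotic variance as the best linear unbiased estimator from the complete sample.

We turn to the extreme value index in Example 2.3. Let

$$
H_j=\frac1{\tau(n)}\sum_{i:\,I_i=1}\log^j(X_i/t_n),\qquad j=1,2,
$$

so that $H_1$ is the Hill estimator with a deterministic threshold. Write $z_u(y)=\bar\Phi^{-1}(\bar\Phi(u)e^{-y})$ and

$$
c(u)=-\frac{\langle z_u,e_1\rangle}{\langle z_u,e_2\rangle}.
$$

This is a known function of $u$, and $c(u)\sim u^2$ by (30). Define

$$
\hat\gamma_n=H_1\Bigl\{1+c(\hat u)\Bigl(\frac{H_2}{2H_1^2}-1\Bigr)\Bigr\},\qquad\hat u=\bar\Phi^{-1}(\tau(n)/n), \tag{33}
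$$

with an arbitrary value when this expression is undefined. Combinations of $H_1$ and $H_2$ are familiar from bias reduction, as in Peng (1998). Here the correction removes a random error caused by the memory. The estimator uses neither $\Sigma$ nor $\alpha$.

**Theorem 3.2.** *Assume (M), (26) and (29), and suppose that for some $\epsilon>0$*

$$
n^{\alpha+\epsilon}\le k\le n^{\min(1,2\alpha)-\epsilon}. \tag{34}
$$

*Then $\hat\gamma_n$ is efficient, even among estimators that use $\Sigma$, and*

$$
\frac{k^{1/2}}{2\log(n/k)}\Bigl(\frac{\hat\gamma_n}\gamma-1\Bigr)\to_{\mathcal D}N(0,1).
$$

*The Hill estimator satisfies*

$$
\frac u{\sigma_n}\Bigl(\frac{H_1}\gamma-1\Bigr)\to_{\mathcal D}N(0,1),\qquad\text{where}\quad\frac u{\sigma_n}\asymp(n^\alpha\log n)^{1/2}.
$$

*Proof.* We first verify (3b). If $\alpha>1/2$, then $f\in L^2$. If $\alpha\le1/2$, then $f\in L^q$ for every $q<1/(1-\alpha)$, and the inequalities of Hausdorff–Young and Hölder give $\max_i\sum_j\Sigma_{ij}^2\le n^{1-2\alpha+o(1)}$. In either case (34) implies (3b).

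Let $y_i=\gamma^{-1}\log(X_i/t_n)$ for the exceedances. For $j=0,1,2$ put

$$
\bar e_j=k^{-1}\sum_{i:\,I_i=1}e_j(y_i)-\langle e_j,1\rangle,
$$

and let $\mathcal M_{n,j}$ be the sum in Fact 3 for $\psi_i=k^{-1/2}e_j(y)1_{D_i}$. Each $\mathcal M_{n,j}$ is asymptotically standard normal. Fact 7 gives

$$
\bar e_j=k^{-1/2}(\mathcal M_{n,j}+o_P(1))+\langle z_u,e_j\rangle\bar U, \tag{35}
$$

where $\bar U=n^{-1}\sum U_i$ is centered normal with variance $\sigma_n^2-\delta/n\sim\sigma_n^2$. By (34), all three $\bar e_j$ are $O_P(un^{-\alpha/2})$. Moreover,

$$
\frac{\tau(n)}k=1+\bar e_0,\qquad\frac{H_1}\gamma=1+\frac{\bar e_1}{1+\bar e_0},\qquad\frac{H_2}{2\gamma^2}=1+\frac{2\bar e_1+\bar e_2}{1+\bar e_0}. \tag{36}
$$

In (35) with $j=1$, the term $\beta_1\bar U$ dominates, and $\beta_1\sim1/u$. This proves the assertion about $H_1$.

From (36) we also get $\hat u-u=O_P(n^{-\alpha/2})$. Since $\partial z_u(y)/\partial u=\lambda(u)/\lambda(z_u(y))\in(0,1]$, the numerator and denominator of $c$ are Lipschitz functions with constant one. Thus $c'(u)=O(u^5)$ by (30). A Taylor expansion of (33) now yields

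$$
\hat\gamma_n/\gamma-1=\bar e_1+c(u)\bar e_2+O_P(u^Cn^{-\alpha}).
$$

The remainder is $o_P(k^{-1/2})$ by (34). When (35) is inserted, the two multiples of $\bar U$ cancel exactly, by the definition of $c(u)$. Hence

$$
k^{1/2}u^{-2}(\hat\gamma_n/\gamma-1)=\mathcal M_{n,2}+o_P(1). \tag{37}
$$

This proves the limit law, since $u^2\sim2\log(n/k)$.

Finally, (27) and (34) imply $J_n=o(k\beta_2^2)$. For $(s_1,s_2)=(1,0)$ in (31) we therefore have $h^2J_n\to0$ and $k^{1/2}g\to e_2$. By (15), (30) and Remark 1.3, the first coordinate of the central sequence is $\mathcal M_{n,2}+o_P(1)$. For general $(s_1,s_2)$ we have $k^{1/2}u^{-2}b\to s_1$. So (37) and Le Cam's third lemma show that $\hat\gamma_n$ is regular and attains the bound (32). $\square$

For $\alpha\ge1/2$, the upper restriction in (34) is only $k\le n^{1-\epsilon}$. For $\alpha<1/2$ and larger $k$ than (34) allows, LAN and the lower bound (32) remain valid under (3a), but we have not constructed an estimator of $\gamma$ that attains the bound there.
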